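# On the exact size of the $L_1$-test of homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T_n$ be the $L_1$ distance between the empirical distributions of two independent samples of size $n$, restricted to a partition with $m$ cells. Biau and Györfi found the exponential rate of its null tail at a fixed threshold, when $m=o(n)$ and all cells have small probability. We determine the size of the test, that is, the largest tail probability over all null distributions, up to a factor $1+o(1)$. The number of cells may range from 2 to order $n$. The threshold may be any sequence that stays away from 2 and exceeds the centering constant for equiprobable cells by much more than $n^{-1/2}$. For a fixed threshold and $m\to\infty$, a transition occurs when $m$ is an explicit multiple of $n/\ln n$. Above it the uniform distribution is asymptotically least favourable; below it, a distribution with two heavy cells is. We also prove a finite-sample comparison of $T_n$ with the simple random walk on $\mathbb Z^m$.

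*AMS Classification:* 62G10, 60F10.

*Key words and phrases:* homogeneity testing, sharp large deviations, least favourable distribution, convex order, local limit theorem.

## 1 Introduction

Let $\mu_n$ and $\mu_n'$ be the empirical measures of two independent i.i.d. samples of size $n$, drawn from laws $\mu$ and $\mu'$ on $\mathbb R^d$. Given a partition $A_{n1},\dots,A_{nm}$, with $m=m_n$, the test of Biau and Györfi [4] rejects $\mathcal H_0:\mu=\mu'$ for large values of
$$T_n=\sum_{j=1}^m|\mu_n(A_{nj})-\mu_n'(A_{nj})|.$$
We work under $\mathcal H_0$ throughout. The law of $T_n$ then depends only on the unknown vector $p$ with entries $p_j=\mu(A_{nj})\ge0$. The size of the test with threshold $\varepsilon$ is therefore
$$\alpha_n(m,\varepsilon)=\max_p\mathbf P_p\{T_n\ge\varepsilon\}.$$

Theorem 1 of [4] states that if $m\to\infty$, $m/n\to0$ and $\max_jp_j\to0$, then
$$\lim_{n\to\infty}\frac1n\ln\mathbf P_p\{T_n>\varepsilon\}=-g_T(\varepsilon),\qquad0<\varepsilon<2,\tag{1}$$
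where $g_T(\varepsilon)=(1+\varepsilon/2)\ln(1+\varepsilon/2)+(1-\varepsilon/2)\ln(1-\varepsilon/2)$. Its proof also gives
$$\alpha_n(m,\varepsilon)\le2^me^{-ng_T(\varepsilon)}.\tag{2}$$
These results leave a factor $e^{o(n)}$ undetermined. They do not identify even the exponent when $m$ is of order $n$, or when $\varepsilon$ is of order $\sqrt{m/n}$, which is the threshold used by the test.

Gretton and Györfi [9] developed the same approach for independence testing. For one sample, upper bounds similar to (2) are due to Weissman et al. [16] and Mardia et al. [12]. For a specified multinomial law, saddle-point methods go back to Good [8], and Mirakhmedov [13] proved large deviation theorems for sums of functions of the frequencies. Gupta and Price [10] obtained sharp constants in the error exponent of the $L_1$ test of uniformity. For two samples, Diakonikolas et al. [6] found the optimal sample complexity up to constant factors, and Harsha, Ravi and Koch [11] studied second-order asymptotics of divergence tests on a fixed alphabet. We know of no earlier asymptotic equivalent of $\alpha_n(m,\varepsilon)$ for growing $m$.

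In Section 2 we compare $T_n$ with a random walk, and characterize the sequences $p$ for which (1) holds. Section 3 contains the main result, Theorem 2, which gives $\alpha_n(m,\varepsilon)$ up to a factor $1+o(1)$. It covers all thresholds that lie above the central limit zone of the equiprobable case and stay away from 2.

## 2 Large deviation properties

Consider a walk on $\mathbb Z^m$, started at 0, with $2n$ independent steps. Each step equals $e_j$ or $-e_j$ with probability $p_j/2$ each. Let $S_p$ be the $\ell_1$ norm of its endpoint, and let $u=(1/m,\dots,1/m)$. Define
$$\Psi(s,\lambda)=\sum_{x,y\ge0}e^{s|x-y|}\frac{(\lambda/2)^{x+y}}{x!\,y!}=\sum_{i\in\mathbb Z}e^{s|i|}I_i(\lambda),\tag{3}$$
where $I_i$ is the modified Bessel function. For $\beta>0$, put
$$g_\beta(\varepsilon)=\sup_{s\ge0,\ \lambda>0}\Big\{s\varepsilon+2\ln\frac{e\beta\lambda}2-\beta\ln\Psi(s,\lambda)\Big\}.\tag{4}$$

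**Theorem 1** *For all $n$, $m$, $p$ and every nondecreasing convex $\varphi:\mathbb R\to\mathbb R$,*
$$\mathbf E_p\,\varphi(nT_n)\le\mathbf E\,\varphi(S_p)\le\mathbf E\,\varphi(S_u).$$
*Consequently, $\alpha_n(m,\varepsilon)\le e\sqrt{2n}\,e^{-ng_{m/n}(\varepsilon)}$ for all $0<\varepsilon<2$.*

Since $\mathbf Ee^{sS_u}\le2^m\cosh^{2n}s$, the comparison also contains (2). The proof uses an exchange of two points, suggested by the argument for complete bipartite graphs in Stoner [15, Lemma 5.1], and the Fourier formula for noise stability (O'Donnell [14, Chapter 2]).

**Proof.** Let $J_1,J_2,\dots$ be i.i.d. with law $p$, and put $F(x)=\varphi(\|x\|_1)$ and
$$f(a)=\mathbf EF\Big(\sum_{i\le a}e_{J_i}-\sum_{a<i\le2n}e_{J_i}\Big).$$
Then $\mathbf E_p\varphi(nT_n)=f(n)$, while $\mathbf E\varphi(S_p)$ is a weighted average of $f(0),\dots,f(2n)$. As $f(a)=f(2n-a)$, the first inequality follows if $f$ is convex.

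Fix $x\in\mathbb Z^m$. Put $t=\|x\|_1$ and $d=\varphi(t+2)+\varphi(t-2)-2\varphi(t)\ge0$. We claim that
$$F(x+e_i+e_j)+F(x-e_i-e_j)-F(x+e_i-e_j)-F(x-e_i+e_j)\ge d\operatorname{sgn}(x_i)\operatorname{sgn}(x_j).$$
Equality holds if $i\ne j$, and also if $i=j$ and $|x_i|\ge2$. If $i=j$ and $|x_i|=1$, the left side is $\varphi(t+2)-\varphi(t)\ge d$. If $i=j$ and $x_i=0$, it is nonnegative. This proves the claim.

Averaging with weights $p_ip_j$ gives at least $d\,(\sum_jp_j\operatorname{sgn}x_j)^2\ge0$. Taking for $x$ the sum of $a-1$ positive and $2n-a-1$ negative steps, we get $f(a+1)+f(a-1)\ge2f(a)$.

For the second inequality, condition on which steps use coordinates 1 or 2, and on all the other steps. These two coordinates contribute $\max(|\sum\xi_i|,|\sum\xi_i\xi_i'|)$ to $S_p$. Here all the signs are independent, the $\xi_i$ are uniform, and $\mathbf E\xi_i'=(p_1-p_2)/(p_1+p_2)$. Expand $\psi(\xi)=\mathbf 1_{[|\sum\xi_i|\le t]}$ as $\sum_I\hat\psi(I)\prod_{i\in I}\xi_i$. Since $\psi$ is even, the contribution is at most $t$ with probability
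$$\mathbf E\{\psi(\xi)\psi(\xi\xi')\}=\sum_{|I|\text{ even}}\hat\psi(I)^2\Big(\frac{p_1-p_2}{p_1+p_2}\Big)^{|I|}.$$
Thus moving two entries of $p$ towards each other increases $S_p$ stochastically. Finitely many such moves lead from $p$ to $u$.

The tail bound uses a change of measure that we shall need again. Let $\mathbf Q_{s,\lambda}$ be the law on pairs $(x,y)$ proportional to the terms of the first sum in (3). Let $N_j^\pm$ be the number of steps $\pm e_j$, and set
$$H_j=\max(N_j^+,N_j^-),\qquad L_j=\min(N_j^+,N_j^-),\qquad D_j=N_j^+-N_j^-.$$
Write $H,L,D$ for their sums over $j$, so that $S_p=H-L$. Under $\mathbf Q$, let the pairs $(N_j^+,N_j^-)$ instead be independent with laws $\mathbf Q_{s,\lambda_j}$, where $\lambda_j=m\lambda p_j$. Comparing probability mass functions shows that, for every function $W$ of the counts,
$$\mathbf EW=\frac{(2n)!}{(m\lambda)^{2n}}\prod_j\Psi(s,\lambda_j)\;\mathbf E_{\mathbf Q}\{We^{-s(H-L)}\mathbf 1_{[H+L=2n]}\}.\tag{5}$$
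In particular, $\mathbf Ee^{sS_u}\le(2n)!\,(m\lambda)^{-2n}\Psi(s,\lambda)^m$. Markov's inequality and the bound $(2n)!\le e\sqrt{2n}\,(2n/e)^{2n}$ finish the proof. ■

We next recall the representation used in [4]. For $\sigma\in\{-1,1\}^m$, let $B$ and $B'$ count the observations of the two samples in the cells with $\sigma_j=1$. They are independent Binomial$(n,(1+y)/2)$ variables, where $y=\sum\sigma_jp_j$, and
$$nT_n=2\max_\sigma(B-B').\tag{6}$$
Put $\tau=\varepsilon/2$ and $h(y)=\mathbf P\{B-B'\ge n\tau\}$. If $\tanh s=\tau$, then $\mathbf Ee^{2s(B-B')}=(1-\tau^2y^2)^n/(1-\tau^2)^n$. Hence
$$h(y)\le e^{-ng_T(\varepsilon)}(1-\tau^2y^2)^n.\tag{7}$$
After the light cells are merged, this argument gives the exact range of validity of (1).

**Proposition 1** *For a sequence of vectors $p$, the limit (1) holds for all $0<\varepsilon<2$ if and only if*
$$\sum_j\min(p_j,1/n)\to0\qquad\text{and}\qquad y_n:=\min_\sigma\Big|\sum_j\sigma_jp_j\Big|\to0.$$

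**Proof.** If (1) holds, then $\mathbf ET_n\to0$. Counting the cells with exactly one observation gives $\mathbf ET_n\ge2\sum p_j(1-p_j)^{2n-1}$. So, for every $K$, the cells with $p_j\le K/n$ have total mass $o(1)$. There are at most $n/K$ other cells, and the first condition follows.

Now assume the first condition. Merging the cells with $p_j<1/n$ leaves $o(n)$ cells. It lowers $nT_n$ by at most a Binomial$(2n,o(1))$ variable, which exceeds $\eta n$ with superexponentially small probability for each $\eta>0$. By (6) and (7),
$$n^{-1}\ln\mathbf P_p\{T_n>\varepsilon\}\le-g_T(\varepsilon)-\tau^2y_n^2+o(1).$$
On the other hand, bounding the likelihood ratio for a minimizing $\sigma$ gives
$$\mathbf P_p\{T_n>\varepsilon\}\ge(1-y_n)^{2n}\,\mathbf P\{\text{Binomial}(2n,1/2)>n+n\tau\}=(1-y_n)^{2n}e^{-ng_T(\varepsilon)+o(n)}.$$
Thus (1) holds exactly when $y_n\to0$. ■

## 3 Exact asymptotics

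From now on $m\ge2$ and $\varepsilon$ both depend on $n$. Since $nT_n$ is an even integer, we take $\varepsilon=2k/n$ with $k$ an integer. Put
$$\ell=\frac{2n}m,\qquad\tau=\frac\varepsilon2,\qquad\gamma=1-\sqrt{1-\tau^2},\qquad z=\tau^2\ell,\qquad\theta=\frac{m\ln m}{2n\gamma},$$
and
$$b_n=\sqrt{\frac{2+\varepsilon}{2-\varepsilon}}\;\frac{e^{-ng_T(\varepsilon)}}{\varepsilon\sqrt{\pi n}}.$$
Let $C_n=(m/n)\mathbf E|N-N'|$, where $N,N'$ are independent Poisson$(n/m)$ variables. This is the centering constant in the central limit theorem of [4] when $p=u$, and $C_n\le\sqrt{2m/n}$.

**Theorem 2** *Assume that*
$$\limsup\varepsilon<2\qquad\text{and}\qquad\sqrt n\,(\varepsilon-C_n)\to\infty.\tag{8}$$

*(a) If $\limsup\theta<1$, then*
$$\alpha_n(m,\varepsilon)\sim\frac{2^m\,b_n}{\sqrt{\min\{1+z,\ 4+4\theta^2z\}}}.$$

*(b) If $\liminf\theta\ge1/2$, then*
$$\alpha_n(m,\varepsilon)\sim\mathbf P_u\{T_n\ge\varepsilon\}\sim\frac{\ell\,e^{-ng_{m/n}(\varepsilon)}}{(1-e^{-2s})\sqrt{2\pi m\,v\det M}}.$$
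*Here $(s,\lambda)$ is the unique maximizer in (4) for $\beta=m/n$. Under $\mathbf Q_{s,\lambda}$, $M$ is the covariance matrix of $(H_1,L_1)$ and $v=\mathbf ED_1^2$.*

*(c) If $m\to\infty$, then $\mathbf P_u\{T_n\ge\varepsilon\}/\alpha_n(m,\varepsilon)=\min(1,2\theta)+o(1)$.*

Along subsequences, (a) and (b) cover every sequence satisfying (8).

Suppose that $\varepsilon$ converges in $(0,2)$ and $m=o(n)$, as in (1). Then (8) is automatic. If $m\ln^2m=o(n)$, part (a) reduces to
$$\alpha_n(m,\varepsilon)\sim2^{m-1}b_n.$$
The transition $\theta=1/2$ occurs at $m\sim\gamma n/\ln n$. Below it, for $m\to\infty$, the proof shows that the size is asymptotically attained by two equal heavy cells together with $m-2$ cells of suitable mass $(1+o(1))\ln m/(2n\gamma)$.

The letters $c,C$ denote positive constants, independent of $n$ and $p$, which may change from line to line. We write $\asymp$ for equality up to such constants. The $\sigma_j$ are now independent uniform signs. Three technical lemmas are collected at the end of the section.

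The proof combines Poissonization, as in [3, 4], with exponential tilting, as in Bahadur and Rao [1]. Its main tool is the following local estimate. By symmetry, under $\mathbf Q$ we may write $D_j=\sigma_j(H_j-L_j)$, with the signs independent of the pairs $(H_j,L_j)$.

**Proposition 2** *Let $r\to\infty$, $0\le s\le C$, $\lambda\ge c$ and $s^2\lambda=O(\ln r)$. Let $H,L,D$ be the sums over $r$ independent cells with laws $\mathbf Q_{s,\lambda_j}$, where $\max_j|\lambda_j/\lambda-1|\to0$. With $M,v$ computed under $\mathbf Q_{s,\lambda}$, put*
$$\Lambda_r=\frac2{(2\pi r)^{3/2}\sqrt{v\det M}}.$$
*Then, uniformly in $x\in\mathbb Z^3$,*
$$\mathbf Q\{(H,L,D)=x,\ \text{the }\sigma_j\text{ are not all equal}\}\le(1+o(1))\Lambda_r.$$
*This probability is equivalent to $\Lambda_r$ if all $\lambda_j=\lambda$, $x_3=0$, $x_1-x_2$ is even and $(x_1,x_2)-\mathbf E(H,L)=o(\sqrt{r\lambda})$.*

**Proof.** By Lemma 1(c),
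$$\Lambda_r\ge c\,(r\lambda)^{-3/2}(\ln r)^{-1/2},\tag{9}$$
so errors of order $r^{-2}\lambda^{-3/2}$ are negligible.

Condition on a nonconstant $\sigma$, and put $Z=(H,L,\sum_{\sigma_j=1}(H_j-L_j))$. Then $D=2Z_3-Z_1+Z_2$. By Lemma 1(c), the point masses of $Z_3$ are $O(\lambda^{-1/2})$. Given the cells with $\sigma_j=1$, those of $(Z_1,Z_2)$ are $O(\lambda^{-1})$. By Hoeffding's inequality, the vectors with $|\sum\sigma_j|>r^{2/3}$ therefore contribute negligibly.

Fix one of the remaining vectors $\sigma$, and let $\chi_j$ be the characteristic function of $(H_j,L_j)$. The characteristic function of $Z$ is
$$\prod_{\sigma_j=1}\chi_j(t_1+t_3,t_2-t_3)\prod_{\sigma_j=-1}\chi_j(t_1,t_2),\qquad t\in[-\pi,\pi]^3.$$
Each product has at least $r/3$ factors, and one of the two arguments is at distance at least $c|t|$ from $2\pi\mathbb Z^2$.

Choose a small constant $c_0$. On $\lambda|t|^2>c_0$, Lemma 1(c) bounds the modulus by $e^{-cr}$ times the modulus of two factors from each product. Parseval's identity and the bounds on point masses give
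$$\int|\chi_j(t_1+t_3,t_2-t_3)|^2\,dt_3\le C\lambda^{-1/2},\qquad\iint|\chi_j(t_1,t_2)|^2\,dt_1dt_2\le C\lambda^{-1}.$$
By the Cauchy–Schwarz inequality, the integral over this region is $O(e^{-cr}\lambda^{-3/2})$.

On $\lambda|t|^2\le c_0$, expand the logarithms of the centered factors to second order. The third central moments are $O(\lambda^{3/2})$, and the covariance matrix of $Z$ has eigenvalues of order $r\lambda$. So the characteristic function differs from its Gaussian counterpart by at most $Cr\lambda^{3/2}|t|^3e^{-cr\lambda|t|^2}$. Fourier inversion yields
$$\mathbf Q\{(H,L,D)=x\mid\sigma\}=2f_\sigma(x)+O(r^{-2}\lambda^{-3/2})$$
when $x_1-x_2+x_3$ is even; otherwise the probability is zero. Here $f_\sigma$ is the normal density with the conditional mean and covariance of $(H,L,D)$.

Let $\delta_j=\mathbf E(H_j-L_j)$ and $\Omega=\sum\mathbf{Var}(H_j-L_j)$. By Lemma 1(d), the conditional covariance matrix is $\operatorname{diag}(rM,\Omega)+o(r\lambda)$. Hence
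$$f_\sigma(x)\le\frac{1+o(1)}{(2\pi)^{3/2}\,r\sqrt{\Omega\det M}}\exp\Big(-\frac{(x_3-\sum\sigma_j\delta_j)^2}{2\Omega}\Big).$$
Under the additional hypotheses this is an equality, with a factor $1+o(1)$ in the exponent. Now average over $\sigma$ using Lemma 2, whose error term is $O(r^{-1/2})$. Since $\Omega+\sum\delta_j^2\sim rv$, both assertions follow. ■

**Proof of Theorem 2.** Write $P(p)=\mathbf P_p\{T_n\ge\varepsilon\}$ and $\kappa=n\tau^2=mz/2$. By (8), $\kappa\to\infty$. Also $\varepsilon>C_n\ge(m/n)\mathbf P\{N+N'=1\}=2e^{-\ell}$, so $\ell\ge c$. Since $\tau^2/2\le\gamma\le\tau^2$,
$$\ln m\le\theta z\le2\ln m.\tag{10}$$
We pass to subsequences freely. In particular, we assume that $\theta$ converges in $[0,\infty]$, and that $m$ is constant or tends to infinity. If $m$ is constant, then $\theta\to0$.

*Step 1: a rough bound.* Put
$$R(p)=(2n)!\,(m\lambda)^{-2n}e^{-2sk}\prod_j\Psi(s,\lambda_j).$$
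We apply Theorem 1 to $\varphi(x)=(1+s(x-2k))_+$, a standard way of passing from convex order to tails (see Bentkus [5]). By (5),
$$P(p)\le R(p)\sum_{i\in\mathbb Z}(1+2si)_+\,e^{-2si}\,\mathbf Q\{H=n+k+i,\ L=n-k-i\}.$$
Some $\lambda_j$ is at least $\lambda$, so each probability is $O(1/\lambda)$ by Lemma 1(c). Thus, for $0<s\le C$, $\lambda\ge c$ and all $p$,
$$P(p)\le C\,R(p)/(s\lambda).\tag{11}$$

*Step 2: the lower bound in (a).* Assume $\lim\theta<1$, and put
$$\rho=\max\{(1+z)^{-1/2},\ \tfrac12(1+\theta^2z)^{-1/2}\},\qquad Y=\sum_j\sigma_jp_j,\qquad\Gamma(p)=\mathbf Ee^{-\kappa Y^2}.$$
By (10), $z\to\infty$ and $\rho\ge c/\sqrt{\ln m}$. Hence $\kappa\ge m$ eventually, and $1/\kappa=o(\rho)$. The union bound in (6) and Lemma 3 give, uniformly in $p$,
$$P(p)\le2^m\,\mathbf Eh(Y)\le2^mb_n\big[(1+o(1))\Gamma(p)+o(\rho)\big].\tag{12}$$

We claim that $P(p)$ equals an expression of the form on the right of (12) whenever, for some $\eta'>0$,
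$$\sum_j\exp\big(-2(1-\eta')n\gamma p_j\big)\to0.\tag{13}$$
For each $\sigma$ with $|y|\le\kappa^{-1/3}$, consider the event that $B-B'\ge k$ and $\sigma_j(\mu_n-\mu_n')(A_{nj})>0$ for all $j$. These events are disjoint, and each implies $T_n\ge\varepsilon$.

Condition on $B=i$ and $B'=i'$, where $i-i'\ge k$. By Lemma 3, we may assume $i+i'=n+o(n)$. Then
$$(\sqrt i-\sqrt{i'})^2\ge\frac{k^2}{i+i'+\sqrt{(i+i')^2-k^2}}=(1+o(1))\,n\gamma.$$
If $\sigma_j=1$, the two counts in cell $j$ are independent binomials with $i$ and $i'$ trials and success probability $2p_j/(1+y)$. By Chernoff's bound, the first is at most the second with probability at most
$$\exp\big(-2p_j(\sqrt i-\sqrt{i'})^2/(1+y)\big).$$
The same argument applies when $\sigma_j=-1$, with $n-i'$ and $n-i$ trials. By (13), the event attached to $\sigma$ has probability $(1-o(1))h(y)$. Summing over $\sigma$ and using Lemma 3 proves the claim.

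Suppose $m\to\infty$. Then $u$ satisfies (13), because $2n\gamma/m=(\ln m)/\theta$. By Lemma 2,
$$P(u)=2^mb_n\big[(1+z)^{-1/2}+o(\rho)\big].\tag{14}$$
Next take $p_1=p_2$ and $p_3=\dots=p_m=(1+\eta)\theta/m$, with $\eta>0$ small. Again (13) holds. Restricting to $\sigma_1=-\sigma_2$ and using Lemma 2, we get
$$\Gamma(p)\ge\tfrac12\big(1+(1+\eta)^2\theta^2z\big)^{-1/2}-O(m^{-1/2}).$$

If $m$ is constant, then $\rho\to1/2$. In that case take $p_1=p_2$ and $p_j=\kappa^{-3/4}$ for $j\ge3$. Then (13) holds and $\Gamma(p)\ge1/2-o(1)$.

Since $\eta$ is arbitrary, in both cases
$$\alpha_n(m,\varepsilon)\ge(1-o(1))\,2^mb_n\rho.\tag{15}$$

*Step 3: the upper bound in (a).* Let $p$ maximize $P$. By (12), it suffices to show that $\Gamma(p)\le(1+o(1))\rho$. This is a problem of Littlewood–Offord type (cf. Erdős [7]). Put $V=\sum p_j^2\ge1/m$ and $p_{\max}=\max_jp_j$. Flipping the sign of a largest cell shows that $|Y|\ge p_{\max}$ with probability at least $1/2$.

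Suppose first that $\theta^2z\to0$, so that $\rho\to1/2$. If $\kappa p_{\max}^2\ge\sqrt z$, then $\Gamma(p)\le1/2+o(1)$. Otherwise $p_{\max}^2/V\le2/\sqrt z$. Since $\kappa V\ge z/2$, Lemma 2 then gives $\Gamma(p)\to0$.

It remains to treat $\theta^2z\ge c$. Then $m\to\infty$ and $\theta\ge c/\ln m$, by (10). We first show that few cells are much lighter than $\theta/m$.

Take $\tanh s=\tau$ and $\lambda=\ell/\cosh s$ in (11). With $G$ and $q$ as in Lemma 1, Stirling's formula gives
$$P(p)\le Cm\,b_n\prod_jG(\lambda_j).$$
Comparison with (15) yields $\sum_j(2-G(\lambda_j))\le C\ln m$.

Fix $0<\eta<1$. If $p_j\le(1-\eta)\theta/m$, then $\lambda_j\le x_0:=(1-\eta)\ln m/(\cosh s-1)$. By Lemma 1(a),
$$2-G(\lambda_j)\ge\sinh s\int_{x_0}^{x_0+1/(\cosh s-1)}q(x)\,dx\ge\frac{c\,m^{\eta-1}}{\sqrt{\ln m}}.$$
Hence there are only $o(m)$ such cells.

Let $J=\{j:p_j\le m^{-3/4}\}$, $V_J=\sum_{j\in J}p_j^2$ and $Y'=\sum_{j\notin J}\sigma_jp_j$. At most $m^{3/4}$ cells lie outside $J$, so $V_J\ge(1-o(1))\theta^2/m$. Apply Lemma 2 conditionally on $Y'$. Its error term is $O(m^{-1/4}\ln m)$, so
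$$\Gamma(p)\le(1+2\kappa V_J)^{-1/2}\,\mathbf E\exp\Big(-\frac{\kappa Y'^2}{1+2\kappa V_J}\Big)+o(\rho).\tag{16}$$

If $\liminf mV_J\ge1$, this is at most $(1+z)^{-1/2}+o(\rho)$, as required. Otherwise we may assume $mV_J\le1-c$. By the Cauchy–Schwarz inequality, the cells outside $J$ then have total mass at least $c/2$. Thus $V\ge cm^{-3/4}$, and two cases remain.

- If $p_{\max}\le m^{-2/5}$, Lemma 2 applied to all the cells gives $\Gamma(p)=O(m^{-1/40})=o(\rho)$.
- If $p_{\max}>m^{-2/5}$, then $|Y'|\ge m^{-2/5}$ with probability at least $1/2$. Moreover $\kappa/(1+2\kappa V_J)\ge m/3$. So (16) gives $\Gamma(p)\le\frac12(1+\theta^2z)^{-1/2}+o(\rho)$.

This proves (a). Together with (14) and $z\to\infty$, it proves (c) when $\lim\theta<1$. In particular, $\alpha_n(m,\varepsilon)\sim P(u)$ when $1/2\le\lim\theta<1$.

*Step 4: the uniform distribution.* Assume $\lim\theta\ge1/2$, so that $m\to\infty$. The laws $\mathbf Q_{s,\lambda}$, with $s\in\mathbb R$ and $\lambda>0$, form a regular exponential family with statistic $(H_1,L_1)$. Its mean map is a diffeomorphism onto the interior of the convex hull of the support, namely $\{x>y>0\}$ (Barndorff-Nielsen [2, Chapters 8 and 9]). So there is a unique solution $(s,\lambda)$ of
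$$\mathbf E(H_1+L_1)=\ell,\qquad\mathbf E(H_1-L_1)=\tau\ell.\tag{17}$$

To locate it, let the first parameter $t$ vary, and adjust the second so that $\mathbf E(H_1+L_1)=\ell$. Along this curve, $\mathbf E(H_1-L_1)$ equals $\ell C_n/2$ at $t=0$, and its derivative is
$$\mathbf{Var}(H_1-L_1)-\frac{\mathbf{Cov}(H_1-L_1,H_1+L_1)^2}{\mathbf{Var}(H_1+L_1)}.$$
This is nonnegative, and at most $2\ell$ for $t\ge0$ by Lemma 1(b). Hence $s\ge(\varepsilon-C_n)/4$, and $s\sqrt n\to\infty$.

The function in (4) is strictly concave in $(s,\ln\lambda)$, and (17) are its stationarity equations. So $(s,\lambda)$ is its unique maximizer. Lemma 1(b) also gives
$$e^{2s}\le\frac{\mathbf EH_1}{\mathbf EL_1}=\frac{1+\tau}{1-\tau},\qquad\ell e^{-s}\le\lambda\le\frac\ell{\cosh s}.$$
Therefore, with $\zeta=\lambda(\cosh s-1)\asymp s^2\lambda$,
$$\tanh s\le\tau,\qquad\lambda\asymp\ell,\qquad\zeta\le\ell\gamma=\frac{\ln m}\theta,\qquad m\zeta\to\infty.\tag{18}$$

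Given $D=0$, the counts of the walk have the same law as the cell counts of the two samples. By (5),
$$P(p)=\frac{4^nR(p)}{\binom{2n}n}\sum_{i\ge0}e^{-2si}\,\mathbf Q\{(H,L,D)=(n+k+i,\ n-k-i,\ 0)\}.\tag{19}$$
The events in this sum force the signs to be nonconstant. For $p=u$, Proposition 2 bounds each probability by $(1+o(1))\Lambda_m$, with equivalence when $i=o(\sqrt n)$. Since $1/s=o(\sqrt n)$,
$$P(u)\sim\frac{\sqrt{\pi n}\,R(u)\Lambda_m}{1-e^{-2s}}.\tag{20}$$
As $R(u)\sim\sqrt{4\pi n}\,e^{-ng_{m/n}(\varepsilon)}$, this is the second equivalence in (b).

*Step 5: the upper bound when $\lim\theta\ge1$.* Keep $(s,\lambda)$ from Step 4. Since $\sum\lambda_j=m\lambda$,
$$\Delta(p):=\ln\frac{R(u)}{R(p)}=\sum_j\int_{\lambda_j}^\lambda\Big(\frac{G'}G(x)-\frac{G'}G(\lambda)\Big)dx.$$
Every term is nonnegative, because $\ln G$ is concave. By (9), (11) and (20), for all $p$,
$$P(p)\le Cm^2e^{-\Delta(p)}P(u).\tag{21}$$

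Fix $0<\eta<1$, and put $x_1=(1-\eta/2)\lambda$. If $\lambda_j\le(1-\eta)\lambda$, Lemma 1(a) bounds the $j$th term from below by
$$\frac{\eta\lambda\sinh s}4\big(q(x_1)-q(\lambda)\big)\ge\frac{\eta\lambda\sinh s}4\,e^{-(1-\eta/2)\zeta}\big(q_0(x_1)-q_0(\lambda)\big)\ge c_\eta\sqrt\zeta\,e^{-(1-\eta/2)\zeta}.$$
By (18), $1/m\le\zeta\le(1+o(1))\ln m$. Treating $\zeta\le1$ and $\zeta>1$ separately, we see that for large $n$,
$$\#\{j:mp_j\le1-\eta\}\ge\eta m\quad\Longrightarrow\quad\Delta(p)\ge m^{\eta/3}.\tag{22}$$

Let $p$ maximize $P$. By (21) and (22), $m^{-1}\sum(1-mp_j)_+\to0$, and hence $m^{-1}\sum|1-mp_j|\to0$. So there is a set $J$ of $r\sim m$ cells with $\max_{j\in J}|\lambda_j/\lambda-1|\to0$.

Let $F$ be the event that the differences $(\mu_n-\mu_n')(A_{nj})$, $j\in J$, are all nonnegative or all nonpositive. On $F$, merging the cells of $J$ leaves $T_n$ unchanged. The merged vector, padded with $r-1$ zeros, satisfies the hypothesis of (22) with $\eta=1/2$. Applying (21) to that vector gives
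$$\mathbf P_p\{T_n\ge\varepsilon,\ F\}=o(P(u)).$$

Outside $F$, the signs indexed by $J$ are not all equal. Insert this restriction in (19), condition on the cells outside $J$, and apply Proposition 2. Since $\Lambda_r\sim\Lambda_m$ and $R(p)\le R(u)$, (20) gives
$$\mathbf P_p\{T_n\ge\varepsilon,\ F^c\}\le(1+o(1))P(u).$$
Thus $\alpha_n(m,\varepsilon)\sim P(u)$, which completes (b) and (c). ■

We now read off the two exponents that (1) leaves open. In the proofs, thresholds are rounded up to multiples of $2/n$, which does not change the size.

**Corollary 1** *If $m/n\to\beta\in(0,\infty)$ and $\varepsilon\in(0,2)$ is fixed, then*
$$\lim\frac1n\ln\alpha_n(m,\varepsilon)=-g_\beta(\varepsilon)>-g_T(\varepsilon).$$

**Proof.** Let $\varepsilon_0=\lim C_n<2$. For $\varepsilon>\varepsilon_0$, apply Theorem 2(b). The solution of (17) converges and the prefactor has order $n^{-1/2}$, so the limit follows. At the maximizer we have $s>0$, and hence $\ln\Psi(s,\lambda)>\lambda\cosh s$. Therefore
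$$g_\beta(\varepsilon)<\sup_{s\ge0}\{s\varepsilon-2\ln\cosh s\}=g_T(\varepsilon).$$
As $\varepsilon\downarrow\varepsilon_0$, the maximizer tends to $(0,2/\beta)$ and $g_\beta(\varepsilon)\to0$. By monotonicity in $\varepsilon$, both the limit and $g_\beta(\varepsilon)$ vanish for $\varepsilon\le\varepsilon_0$. ■

**Corollary 2** *Let $m\to\infty$, $m/n\to0$ and $c_1>2/\sqrt\pi$, and let $\Phi$ be the standard normal distribution function. Then*
$$\lim\frac1m\ln\alpha_n\Big(m,\ c_1\sqrt{\frac mn}\Big)=-\sup_{t\ge0}\Big\{\frac{c_1t}{\sqrt2}-\frac{t^2}2-\ln\big(2\Phi(t)\big)\Big\}<0.$$

The strictly smaller exponent $c_1^2/4-\ln2$ in the proof of [4, Corollary 1] results from replacing $\Phi(t)$ by 1.

**Proof.** Here $C_n\sim2\sqrt{m/(\pi n)}$ and $\theta\to\infty$, so Theorem 2(b) applies. By (18), $s\sqrt\lambda$ is bounded. The prefactor has order $1/(s\sqrt n)$, which is $e^{o(m)}$.

Pass to a subsequence with $s\sqrt\lambda\to t$. Lemma 1 and the normal limit in its proof give $G(\lambda)\to2\Phi(t)$. They also turn (17) into
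$$\ell=\lambda\cosh s+O(1),\qquad t+\Phi'(t)/\Phi(t)=c_1/\sqrt2.$$
Hence
$$\frac nm\,g_{m/n}(\varepsilon)=s\tau\ell-\ell\ln\cosh s-\ln G(\lambda)+o(1)\to\frac{c_1t}{\sqrt2}-\frac{t^2}2-\ln\big(2\Phi(t)\big).$$
This function of $t$ is concave, since $2e^{t^2/2}\Phi(t)$ is the moment generating function of the absolute value of a standard normal variable. Our $t$ is its stationary point. The function vanishes at 0 and has positive derivative there, so its supremum is positive. ■

We end with the three lemmas. In the first, $(H,L)$ refers to a single cell with law $\mathbf Q_{s,\lambda}$. Put
$$q_0(x)=e^{-x}I_0(x)=\frac1\pi\int_0^\pi e^{-x(1-\cos t)}\,dt,\qquad q(x)=e^{-x(\cosh s-1)}q_0(x).$$
The function $q_0$ is strictly decreasing, and $q_0(x)\sim(2\pi x)^{-1/2}$ as $x\to\infty$.

**Lemma 1** *Let $s\ge0$.*

*(a) We have $\Psi(s,\lambda)=e^{\lambda\cosh s}G(\lambda)$, where $G(\lambda)=1+\sinh s\int_0^\lambda q(x)\,dx$. Moreover $1\le G\le2$, $\ln G$ is concave, and $G(\infty)=2$ if $s>0$.*

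*(b) We have $\mathbf EH\ge\lambda e^s/2$, $\mathbf EL\le\lambda e^{-s}/2$, $\lambda\cosh s\le\mathbf E(H+L)\le\lambda e^s$ and $\mathbf{Var}(H-L)\le2\lambda\cosh s$.*

*(c) The following hold uniformly for $s\le C$ and $\lambda\ge c$. The eigenvalues of $M$ are of order $\lambda$, the third absolute central moments are $O(\lambda^{3/2})$, and $v\le C\lambda(1+s^2\lambda)$. The point masses of $(H,L)$ are $O(\lambda^{-1})$, and those of $H-L$ are $O(\lambda^{-1/2})$. The characteristic function of $(H,L)$ satisfies*
$$|\chi(t)|\le\exp\big(-c\min(\lambda|t|^2,1)\big),\qquad t\in[-\pi,\pi]^2.$$

*(d) In the same range, replacing $\lambda$ by $\lambda(1+o(1))$ changes $M$ by $o(\lambda)$, and changes $\mathbf E(H-L)$ by a factor $1+o(1)$.*

**Proof.** Let $\Pi_+,\Pi_-$ be independent Poisson variables with means $a_\pm=\lambda e^{\pm s}/2$, and put $w=1+\operatorname{sgn}(\Pi_+-\Pi_-)$. By (3), $\Psi=e^{\lambda\cosh s}\mathbf Ew$. The law of $(H,L)$ has density $w/\mathbf Ew$ with respect to the law of $(\Pi_+,\Pi_-)$.

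With $\pi_i=\mathbf P\{\Pi_+-\Pi_-=i\}$, differentiation gives
$$\frac d{d\lambda}\mathbf Ew=\frac{e^s}2(\pi_0+\pi_{-1})-\frac{e^{-s}}2(\pi_0+\pi_1)=q(\lambda)\sinh s,$$
because $\pi_1=e^{2s}\pi_{-1}$ and $\pi_0=q(\lambda)$. So $G=\mathbf Ew$. As $q$ decreases, $G$ is concave, and the law of large numbers gives its limit. This proves (a), and shows that the density is at most 2.

The weight $w$ increases in $\Pi_+$ and decreases in $\Pi_-$, which gives the bounds on $\mathbf EH$ and $\mathbf EL$. The rest of (b) follows from $\mathbf E(H+L)=\lambda\cosh s+\lambda G'(\lambda)/G(\lambda)$ and from the bound on the density. That bound also gives the upper bounds on moments and point masses in (c).

For the lower bound on $M$ and for (d), pass to a subsequence on which $s\to s_0$. If $\lambda$ has a finite limit, both claims follow by continuity and nondegeneracy. Otherwise, let $\lambda\to\infty$ and $\sqrt\lambda\sinh s\to t\in[0,\infty]$. Let $Z_+,Z_-$ be independent centered normal variables with variances $e^{\pm s_0}/2$. Then $(H-a_+,L-a_-)/\sqrt\lambda$ converges, with all moments, to $(Z_+,Z_-)$ conditioned on $Z_+-Z_->-t$. This limit is nondegenerate, and it is the same for $\lambda(1+o(1))$. Moreover, $\mathbf E(H-L)/\sqrt\lambda$ has a limit in $(0,\infty]$. Both claims follow.

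Finally, put $K=\lceil\sqrt\lambda\rceil+1$. Every point of the square
$$(\lfloor a_+\rfloor+K,\lfloor a_-\rfloor)+\{0,\dots,K-1\}^2$$
has probability at least $c/\lambda$. So the law of $(H,L)$ dominates a constant multiple of the uniform law on this square. The bound on $\chi$ now follows from
$$1-\Big|\frac{\sin(Kx/2)}{K\sin(x/2)}\Big|\ge c\min(K^2x^2,1),\qquad|x|\le\pi.\qquad■$$

**Lemma 2** *Let $\kappa>0$, let $y,a_1,\dots,a_r$ be real, and let $V=\sum a_j^2>0$. Then, with a universal constant $C$,*
$$\Big|\mathbf Ee^{-\kappa(y+\sum\sigma_ja_j)^2}-\frac{e^{-\kappa y^2/(1+2\kappa V)}}{\sqrt{1+2\kappa V}}\Big|\le C\,\frac{\max_j|a_j|}{\sqrt V}.$$

**Proof.** The second term is the same expectation with $\sum\sigma_ja_j$ replaced by an $\mathcal N(0,V)$ variable. By the Berry–Esseen theorem, the two distribution functions differ by at most $C\sum|a_j|^3/V^{3/2}$. The integrand has total variation 2, so integration by parts gives the bound. ■

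**Lemma 3** *Let $k=n\tau$ be an integer, with $\kappa=n\tau^2\to\infty$ and $\limsup\tau<1$. Uniformly for $|y|\le\kappa^{-1/3}$,*
$$h(y)\sim b_ne^{-\kappa y^2},$$
*and $(B+B')/n\to1$ in probability conditionally on $B-B'\ge k$. Uniformly for $\kappa^{-1/3}<|y|\le1$, we have $h(y)=O(b_n/\kappa)$.*

**Proof.** Since $b_n\asymp\kappa^{-1/2}e^{-ng_T(\varepsilon)}$, the last assertion follows from (7).

Let $|y|\le\kappa^{-1/3}$, and tilt by $e^{2s(B-B')}$, where $\tanh s=\tau$. Under the tilted law $\tilde{\mathbf P}$, the variables $B,B'$ are independent binomials with success probabilities $(1+y)(1\pm\tau)/(2\pm2\tau y)$. We have
$$h(y)=e^{-ng_T(\varepsilon)}(1-\tau^2y^2)^n\sum_{i\ge0}e^{-2si}\,\tilde{\mathbf P}\{B-B'=k+i\}.$$
The tilted mean of $B-B'$ is $k(1-y^2)/(1-\tau^2y^2)=k+o(\sqrt n)$. Its variance is equivalent to $n(1-\tau^2)/2$, and $1/s=o(\sqrt n)$.

The local limit theorem for sums of independent Bernoulli variables now shows that the sum is equivalent to
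$$\frac1{(1-e^{-2s})\sqrt{\pi n(1-\tau^2)}}.$$
Since $1-e^{-2s}=2\tau/(1+\tau)$ and $(1-\tau^2y^2)^n\sim e^{-\kappa y^2}$, the formula for $h(y)$ follows.

The conditional law given $B-B'\ge k$ thus has density $O(\sqrt\kappa)=O(\sqrt n)$ with respect to $\tilde{\mathbf P}$. Under $\tilde{\mathbf P}$, the mean of $B+B'$ is $n+o(n)$, and Hoeffding's inequality completes the proof. ■
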